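\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\newcommand{\eclause}{\square}
\newcommand{\wcla}[2]{{}_{(#1)}\,#2}
\newcommand{\xor}{\oplus}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\sys}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AND}{And}
\DeclareMathOperator{\sdp}{sdp}

\title{Recycling Fresh Variables in Max2XOR Resolution}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers

\begin{document}

\maketitle

\begin{abstract}
Cost-preserving resolution rules for Max2XOR have to introduce fresh variables. We study how many must be present at the same time, in systems that derive lower bounds on the cost and keep only 2XOR constraints. We give a finite set of rules for which three fresh variables suffice to refute the translation of any unsatisfiable CNF. If fresh variables may replace original ones, the same rules get arbitrarily close to the cost of any formula on $n$ variables while never holding more than $n+3$ variables. These derivations have exponential and doubly exponential length, respectively. We also prove that, on some formulas, every system of local rules needs $\Omega(n)$ simultaneous fresh variables to get arbitrarily close to the cost, however long the derivation is. This is tight: $O(n)$ of them always suffice to derive the cost exactly.
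\end{abstract}

\section{Introduction}

A Max2XOR formula is a set of weighted parity constraints on at most two variables. Its cost is the least weight that an assignment falsifies. Ans\'otegui and Levy~\cite{AL22} reduce SAT to this problem. They propose to prove unsatisfiability by rewriting the resulting formula until enough empty clauses $\eclause$ appear, as is done in MaxSAT resolution~\cite{LH05,BLM07}. They also identify an obstacle. A cost function has a unique representation by XOR constraints, so a rule that preserves it can only make progress by creating variables. One of their rules, with its cost shift written out, is
\begin{equation}\label{eq:rule}
\begin{array}{c}
x\xor a=0\qquad x\xor b=0\\
\hline
\wcla{-1}{\eclause}\qquad a\xor b=1\\
\wcla{2}{x\xor y=0}\quad \wcla{2}{a\xor y=0}\quad \wcla{2}{b\xor y=0}
\end{array}
\end{equation}
where $y$ is fresh. The design of a complete system is left open in~\cite{AL22}.

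MaxSAT resolution is complete without new variables, but it may produce exponentially many long clauses. A Max2XOR formula has only quadratically many constraints in its number of variables, so this number is the resource to control. In this paper, we ask how many fresh variables must coexist, if a variable disappears once its constraints have been consumed. Our formulas contain only 2XOR constraints: any SAT clause produced by a rule is discarded or translated at once. As in~\cite{AL22}, the empty clause may have negative weight.

In Section~\ref{sec:rules}, we define a finite system $\sys$. In Section~\ref{sec:upper}, we prove that it can do the following on formulas with $n$ variables.
\begin{enumerate}
\item It refutes the translation of every unsatisfiable CNF with \emph{three} fresh variables at a time, besides the variables of the translation (Theorem~\ref{thm:refute}).
\item It derives the cost up to any $\varepsilon>0$ with at most $n+3$ variables in every formula, by letting fresh variables replace original ones (Theorem~\ref{thm:inplace}). For integer weights, rounding up then gives the cost. In this sense, $\sys$ is complete with three spare variables.
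\item It derives the cost exactly with $5n+3$ fresh variables at a time (Theorem~\ref{thm:exact}).
\item It derives the semidefinite bound of Goemans and Williamson~\cite{GW95}, up to any fixed fraction of the total weight, in polynomial time and with $O(\log n)$ fresh variables at a time (Theorem~\ref{thm:sdp}).
\end{enumerate}
The first and third derivations have exponential length, and the second has doubly exponential length. The first two use weights with exponentially many bits.

In Section~\ref{sec:lower}, we prove that the third result is optimal up to a constant factor, for \emph{every} choice of local rules (Theorem~\ref{thm:lower}). On some formulas, all derivations with at most $cn$ simultaneous fresh variables stay a fixed distance below the cost, whatever their length and their weights. In particular, the second result has to replace a constant fraction of the original variables. Thus, refuting needs constantly many fresh variables, and optimizing needs $\Theta(n)$.

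The number of auxiliary variables has been studied for single gadgets and quadratizations~\cite{ABCG17,AL24}. Those bounds do not apply here, since the first and last formulas of a derivation are already quadratic. Our measure is closer to proof space~\cite{ET01}. The closest earlier result that we know is by Galesi, Pudl\'ak and Thapen~\cite{GPT15}, who show that cutting planes is complete with a constant number of inequalities in memory. We borrow their idea of visiting the assignments in numerical order, and we replace their use of division by a doubling of weights. Sending an assignment to a better one, as we do in Theorem~\ref{thm:inplace}, is the idea behind redundancy rules for MaxSAT~\cite{BBBL25}. Negative weights in MaxSAT proofs are studied in~\cite{LR20}.

\section{Preliminaries}

A \emph{formula} consists of constraints $\wcla{w}{x=k}$ and $\wcla{w}{x\xor y=k}$, with $k\in\{0,1\}$ and positive rational weights $w$, and an empty clause of any rational weight. Equal constraints are merged, and two opposite constraints of weight $w$ are identified with $\wcla{w}{\eclause}$.

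The weight falsified by an assignment is a multilinear polynomial of degree at most two, which we call a \emph{quadratic}. Since $x\xor y=x+y-2xy$, every rational quadratic comes from exactly one simplified formula. We identify the two, so that $\cost(P)=\min P$. The literal $\neg x$ stands for $1-x$, and products are reduced using $x^2=x$.

\begin{definition}\label{def:derivation}
Let $P$ be a formula. Its variables are called \emph{original}, and all others \emph{fresh}. For a formula $Q$, let $Q^*$ be the function of the original variables obtained by minimizing $Q$ over the fresh ones. A \emph{$k$-local derivation} of the bound $\mu$ from $P$ is a sequence of formulas $P=P_0,\dots,P_T=\mu$ such that, for every $t<T$:
\begin{enumerate}
\item $P_{t+1}^*\le P_t^*$ on every assignment, and
\item $P_{t+1}-P_t$ involves at most $k$ variables.
\end{enumerate}
It uses \emph{$s$ fresh variables} if no $P_t$ contains more than $s$ of them.
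\end{definition}

A derivation of $\mu$ proves $\cost(P)\ge\mu$. The first condition is the soundness notion of~\cite{AL22}, relaxed to an inequality so that constraints can be discarded. The second holds whenever the premises and conclusions of each rule have at most $k$ variables in total. Nothing else is assumed about the rules.

We recall the translation of~\cite{AL22}. A unit clause is already a 2XOR constraint. A clause with $r\ge2$ literals becomes $r-1$ \emph{triangles}
\[
\{\wcla{1/2}{a\xor b=1},\ \wcla{1/2}{a\xor c=0},\ \wcla{1/2}{b\xor c=0}\},
\]
one for each inner node $c$, with children $a$ and $b$, of a binary tree. The leaves are the literals, the root is the constant $1$, and the other nodes are new variables. A triangle always costs $1/2$ or $3/2$. The new variables can be set so that all triangles cost $1/2$ exactly when the clause is true.

Let $P$ be the translation of a CNF, and let its \emph{shift} $\Delta$ be half the number of triangles. Then
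\begin{equation}\label{eq:translation}
P=\Delta+h_1+\dots+h_p,
\end{equation}
where each $h_i$ is a $\{0,1\}$-valued quadratic on at most three variables. The CNF is satisfiable if, and only if, the $h_i$ have a common zero. Hence, any bound above $\Delta$ refutes it.

\section{Some Simple Rules}\label{sec:rules}

The quadratic $\AND(y,a,b)=ab-2ay-2by+3y$ is nonnegative, and vanishes exactly when $y=a\wedge b$~\cite{Ros75}.

\begin{definition}
The system $\sys$ has two kinds of rules.
\begin{enumerate}
\item \emph{Weakening} replaces $Q$ by $Q-f$, where $f$ is a nonnegative quadratic on at most six variables.
\item \emph{Extension} replaces $Q$ by $Q+w\AND(y,a,b)$. Here $w>0$, $y$ is a literal on a fresh variable that does not occur in $Q$, and $a,b$ are constants or literals on other variables.
\end{enumerate}
\end{definition}

Derivations in $\sys$ are $6$-local. The nonnegative quadratics on six variables form a polyhedral cone, so weakening is generated by finitely many weighted rules, one for each extreme ray.

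\begin{example}
The rules of the polynomial proof system of~\cite{AL22} become weakenings on at most three variables when their SAT clauses are discarded. Rule~(\ref{eq:rule}), with $x$ set to $0$, adds $2\AND(y,a,b)$ to the formula, so it is an extension.
\end{example}

It is convenient to treat some constraints as hard. A \emph{guard} is a nonnegative quadratic on at most six variables. We write $a\le b$ for the guard $a(1-b)$, and $L=L'$ for the guard $(L-L')^2$, when $L$ and $L'$ are affine. We write $y=a\wedge b$ for $\AND(y,a,b)$, and $y=a\vee b$ for $\AND(\neg y,\neg a,\neg b)$.

A \emph{guarded formula} $(Q;\Gamma)$ is a formula with a finite set of guards. An assignment to a set $S$ of variables is \emph{admissible} if all guards whose variables lie in $S$ vanish on it. We use four \emph{moves}, where $|S|\le6$.
\begin{description}
\item[Define:] add a guard $y=a\wedge b$ or $y=a\vee b$, for a new variable $y$.
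\item[Forget:] remove a guard.
\item[Subtract:] replace $Q$ by $Q-f$, for a quadratic $f$ on $S$ that is nonnegative on admissible assignments.
\item[Infer:] add a guard on $S$ that vanishes on admissible assignments.
\end{description}

\begin{lemma}\label{lem:moves}
Let $(Q_t;\Gamma_t)$, for $t=0,\dots,T$, be a sequence of moves. There are positive weights $w_{t,g}$ such that each formula $Q_t+\sum_{g\in\Gamma_t}w_{t,g}\,g$ follows from the previous one by a rule of $\sys$.
\end{lemma}

\begin{proof}
We choose the weights from the last move to the first. Weights that we do not mention are the same before and after the move. A definition is an extension. To forget a guard, give it weight one before the move, and weaken.

For the other two moves, let $g_S$ be the sum of the guards on $S$ that are present before the move. Give each of them $K$ more weight before the move than after it. The two formulas then differ by $f+Kg_S$ in a subtraction, and by $Kg_S-wg$ when a guard $g$ of weight $w$ is inferred. For large $K$, this difference is a nonnegative quadratic on $S$.
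\end{proof}

We use two abbreviations. To \emph{drop} a variable that does not occur in $Q$ is to forget all its guards. To \emph{substitute} an affine function $L$ for a variable $v$ in $Q$, we require that guards on at most three variables force $v=L$. The substitution changes $Q$ by $v-L$ times an affine function, so it can be done by subtractions, one term at a time.

\section{Derivations with Few Fresh Variables}\label{sec:upper}

Fix variables $x_1,\dots,x_n$, and let $N=\sum_j2^{j-1}x_j$. For a fresh variable $e$, the minimum of $e\,(N-a)$ over $e$ is $\min(0,N-a)$. We can see this term as a debt owed by the assignments with $N<a$. The next lemma isolates the debt of one assignment, at the price of doubling the coefficient for the others.

\begin{lemma}\label{lem:sweep}
Let $0\le a<2^n$, let $\alpha$ be the assignment with $N=a$, and let $\ell_j$ be the literal on $x_j$ that $\alpha$ satisfies. Put
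\[
\Gamma_i(e,z)=\{e\le\neg z\}\cup\{e\le\ell_j: j>i\}.
\]
For every quadratic $Q(\vec x)$ and every rational $\kappa>0$, a sequence of moves leads from
\[
\bigl(Q+\kappa\,e\,(N-a-1);\ \emptyset\bigr)
\quad\text{to}\quad
\bigl(Q+2\kappa\,z\,(N-a)-\kappa\,e;\ \Gamma_0(e,z)\bigr),
\]
up to the names of $e$ and $z$. At most three variables besides $\vec x$ are present at any time.
\end{lemma}

\begin{proof}
We omit $Q$ and take $\kappa=1$. For $i=n,\dots,0$, we obtain the guarded formula
\begin{equation}\label{eq:stage}
\bigl(e\,(N-a-1)+2z\,(N-a);\ \Gamma_i(e,z)\bigr).
\end{equation}
For $i=n$, define $z=0\wedge0$, add the terms of $2z(N-a)$, infer $e\le\neg z$, and forget the definition.

To pass from $i$ to $i-1$, let $C$ be the subcube where $\ell_i$ is false and $\ell_j$ is true for all $j>i$. Suppose that we have defined $e'=e\wedge\ell_i$, and that $L$ is an affine function that is nonnegative on $C$. Then we can subtract $(e-e')L$. Indeed, $L$ is a sum of a nonnegative constant, nonnegative multiples of literals, and arbitrary multiples of literals that are false on $C$. Each of these terms, multiplied by $e-e'$, is nonnegative on the admissible assignments to a set $\{e,e',x_i,x_j\}$. There are two cases.

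If $\alpha_i=0$, then $N-a-1\ge0$ on $C$. Define $e'$, subtract $(e-e')(N-a-1)$, infer $\Gamma_{i-1}(e',z)$, and drop $e$.

If $\alpha_i=1$, then $a-1-N\ge0$ on $C$. Define $t=e\vee z$, substitute $t-e$ for $z$, infer $e\le t$, and drop $z$. The formula is now
\[
e\,(a-1-N)+2t\,(N-a).
\]
Define $e'$, subtract $(e-e')(a-1-N)$, infer $e'\le t$ and $e'\le\ell_j$ for $j\ge i$, and drop $e$. Finally, define $z'=t\wedge\neg e'$, substitute $z'+e'$ for $t$, infer $e'\le\neg z'$, and drop $t$. This gives~(\ref{eq:stage}) for $i-1$, with variables $e'$ and $z'$.

When $i=0$, the polynomial $e\,(N-a)$ is a linear combination of the guards $e\,(1-\ell_j)$, so we can subtract it. Every definition was made with at most two variables present besides $\vec x$.
\end{proof}

\subsection{A Refutation with Three Fresh Variables}

\begin{theorem}\label{thm:refute}
Let $P$ be the translation of an unsatisfiable CNF, and suppose that $P$ has $n$ variables and shift $\Delta$. Then $\sys$ derives the bound $\Delta+2^{-2^n}$ from $P$ using three fresh variables.
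\end{theorem}

\begin{proof}
Derivations can be scaled and shifted by constants. By~(\ref{eq:translation}), it suffices to derive $1$ from $K\sum_ih_i$, where $K=2^{2^n}$.

Subtract $2^n-1-N=\sum_j2^{j-1}(1-x_j)$, term by term. Define $e=1\wedge1$, replace $N-2^n$ by $e\,(N-2^n)$, and forget the definition. We obtain
\[
K\sum_ih_i+1+e\,(N-2^n).
\]
Now apply Lemma~\ref{lem:sweep} for $a=2^n-1,\dots,0$, with $\kappa=1,2,4,\dots$. After each application, choose $i$ with $h_i(\alpha)=1$. The quadratic $h_i-e$ has at most four variables, and the guards $e\le\ell_j$ make it nonnegative on admissible assignments. Subtracting $\kappa(h_i-e)$ cancels the term $-\kappa e$. We drop $e$, and $z$ plays its role in the next application.

The values of $\kappa$ add up to less than $K$. Hence we end with $1$ plus a nonnegative combination of the $h_i$ and the products $z\,x_j$, all of which can be subtracted. Lemma~\ref{lem:moves} turns the moves into a derivation.
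\end{proof}

\subsection{An Optimization with $n+3$ Variables}

In a general formula, there may be no local reason why $\alpha$ is not optimal. Instead, we pay its debt by moving it to an optimal assignment.

\begin{theorem}\label{thm:inplace}
For every formula $P$ on $n$ variables and every rational $\varepsilon>0$, the system $\sys$ derives a bound larger than $\cost(P)-\varepsilon$ with at most $n+3$ variables, original or fresh, in every formula.
\end{theorem}

\begin{proof}
Exchanging some variables with their negations, assume that the all-one assignment $\one$ is optimal. Let $\delta=\varepsilon2^{-n}$, and weaken $P$ to $G=P-\delta N$. Then $G(\one)>\cost(P)-\varepsilon$, and
\begin{equation}\label{eq:gap}
G(\alpha)\ge G(\one)+\delta\qquad\text{for all }\alpha\ne\one.
\end{equation}
Let $\eta=\delta2^{-2^n}$. We show that, from any $G$ satisfying~(\ref{eq:gap}), we can reach
\[
G'=G+\eta\,(2^n-1-N),
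\]
written on a possibly different set of $n$ variables. Notice that $G'$ also satisfies~(\ref{eq:gap}), and that $G'(\one)=G(\one)$.

As in the previous proof, turn $G$ into $G'+\eta\,e\,(N-2^n+1)$. Apply Lemma~\ref{lem:sweep} for $a=2^n-2,\dots,0$, with $\kappa=\eta,2\eta,\dots$. We always have $\kappa\le\delta$ and $\alpha\ne\one$. After each application, we have to remove the last term of
\[
G'+2\kappa\,z\,(N-a)-\kappa\,e .
\]
For each $j$ with $\alpha_j=0$ in turn, define $x_j'=x_j\vee e$. Together with $e\le\neg x_j$, this forces $x_j=x_j'-e$. Substitute $x_j'-e$ for $x_j$, infer $e\le x_j'$, and drop $x_j$. At most $n+3$ variables are present. For the other indices, let $x_j'=x_j$.

The substitutions do nothing when $e=0$, so the resulting formula is
\[
G'(\vec x')+2\kappa\,z\,(N(\vec x')-a)+e\,L(\vec x',z)
\]
for some affine $L$. The point $\vec x'=\one$, $z=0$, $e=1$ corresponds to $\vec x=\alpha$. Therefore,
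\[
L(\one,0)=G'(\alpha)-\kappa-G'(\one)\ge0 .
\]
The polynomial $eL$ is $e\,L(\one,0)$ plus a linear combination of the guards $ez$ and $e\,(1-x_j')$. We subtract it, drop $e$, and continue with $\vec x'$ and $z$. After $a=0$, we subtract the remaining multiple of $zN$ and obtain $G'$.

Repeating this process, we reach $G+K(2^n-1-N)$ with $K$ as large as we wish. Write $G$ as a polynomial in the literals $\bar x_j=1-x_j$, and let $K$ exceed the sum of the absolute values of its coefficients. The formula is then $G(\one)$ plus a nonnegative combination of terms $\bar x_i$, $\bar x_i\bar x_j$ and $\bar x_i(1-\bar x_j)$. Weakening gives $G(\one)$.
\end{proof}

\subsection{An Exact Derivation}

\begin{lemma}\label{lem:exact}
Let $H$ be a nonnegative quadratic on $n$ variables, and $Q$ any formula. Then $O(n^22^n)$ moves lead from $(Q+H;\emptyset)$ to $(Q;\emptyset)$, with at most $5n+3$ additional variables present at any time.
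\end{lemma}

\begin{proof}
We omit $Q$. Let $H=c_0+\sum_ic_ix_i+\sum_{i<j}c_{ij}x_ix_j$. Under the guards $u_i=t\wedge x_i$, the product $tH$ is represented by the quadratic
\[
\Phi(t,\vec u)=c_0t+\sum_ic_iu_i+\sum_{i<j}c_{ij}u_ix_j .
\]
Suppose that we also have guards $e\le t$ and $e\le\ell_i$ for $i\le r$, where $\ell_i$ is a literal on $x_i$. We claim that we can replace $\Phi(t,\vec u)$ by $\Phi(t',\vec u')$, and the definitions of $\vec u$ by the guards $u_i'=t'\wedge x_i$ and $t'=t-e$. The proof is by downward induction on $r$.

For $r=n$, the literals describe an assignment $\alpha$. Define $t'=t\wedge\neg e$ and $u_i'=t'\wedge x_i$. Infer $t'=t-e$, and infer $u_i-u_i'=\alpha_ie$ on the six variables $t,t',e,x_i,u_i,u_i'$. The difference $\Phi(t,\vec u)-\Phi(t',\vec u')$ is $e\,H(\alpha)$ plus a linear combination of the terms
\[
t-t'-e,\qquad u_i-u_i'-\alpha_ie,\qquad (u_i-u_i')x_j-\alpha_i\alpha_je .
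\]
These terms vanish on admissible assignments, and $H(\alpha)\ge0$. So we can subtract the difference, and forget the guards that are no longer needed.

For $r<n$, define $e_0=e\wedge\neg x_{r+1}$ and $e_1=e\wedge x_{r+1}$. Infer $e=e_0+e_1$, $e_0\le t$, and the guards that bound each of $e_0,e_1$ by its $r+1$ literals. The claim for $e_0$ gives $t''=t-e_0$. Infer $e_1\le t''$. The claim for $e_1$ gives $t'=t''-e_1$. Infer $t'=t-e$ on the variables $t,t',t'',e,e_0,e_1$, and drop $e_0$, $e_1$ and $t''$.

Now define $t$ and $e$ as $1\wedge1$, define $\vec u$, and replace $H$ by $\Phi(t,\vec u)$ term by term. The claim for $r=0$ forces $t'=0$, so every term of $\Phi(t',\vec u')$ can be subtracted. We use three variables for each level of the recursion, besides the initial $t,e$ and the current $t',\vec u,\vec u'$. Each call makes $O(n^2)$ moves of its own.
\end{proof}

Taking $H=P-\cost(P)$, we obtain the following.

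\begin{theorem}\label{thm:exact}
For every formula $P$ on $n$ variables, $\sys$ derives $\cost(P)$ using $5n+3$ fresh variables.
\end{theorem}

\subsection{A Polynomial Derivation}

Let $P$ have total weight one and no empty clause. Put $\sigma_0=1$ and $\sigma_i=1-2x_i$. A constraint of weight $w$ costs $w(\sigma_i\pm\sigma_j)^2/4$. Adding up, $P=\sigma^TA\sigma$ for a positive semidefinite matrix $A$ of trace $1/2$. The bound of~\cite{GW95} is
\[
\sdp(P)=\min\{\tr(AY):Y\succeq0,\ Y_{ii}=1\text{ for all }i\}.
\]

\begin{theorem}\label{thm:sdp}
For such a formula $P$ on $n$ variables and $0<\varepsilon\le1/2$, the system $\sys$ derives a bound of at least $\sdp(P)-\varepsilon$ using $O(\log(n/\varepsilon))$ fresh variables. The derivation can be found in time polynomial in the size of $P$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Solving the dual program, we find a diagonal matrix $D$ with $A-D\succeq0$ and $\tr D\ge\sdp(P)-\varepsilon/2$. Since $\tr(A-D)\le1$, the square root of $A-D$ has entries in $[-1,1]$. Approximate them, with error at most $1/q$, by multiples of $1/q$, where $q=\lceil6(n+1)^3/\varepsilon\rceil$. This gives a matrix $B$ such that
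\[
P=\tr D+\|B\sigma\|^2+\sum_{i,j}E_{ij}\sigma_i\sigma_j,\qquad\text{with }\sum_{i,j}|E_{ij}|\le\varepsilon/2 .
\]
Weaken each $E_{ij}\sigma_i\sigma_j$ to $-|E_{ij}|$. It remains to remove $n+1$ terms $F^2/q^2$, where $F$ is a constant plus a sum of $p=O(nq)$ literals, with repetitions. We remove them one after another.

Three literals $a,b,c$ can be added as follows. Define $c_1=a\wedge b$, $o=a\vee b$ and $y_1=o\wedge\neg c_1$, and infer $a+b=y_1+2c_1$. Obtain $y_1+c=y+2c_2$ in the same way. Infer $c_1\le\neg c_2$, define $y'=c_1\vee c_2$, and infer $c_1+c_2=y'$. Each of the three identities $L=L'$ has at most four variables. Using it to rewrite $F$ changes $F^2$ by $L-L'$ times an affine function, which can be subtracted term by term. Thus we can replace $2^r(a+b+c)$ by $2^ry+2^{r+1}y'$ in $F$, and then forget all guards.

Read the $p$ literals one by one, and make this replacement whenever three literals, read or created, have the same coefficient. At most $p/2^r$ literals are ever carried to the coefficient $2^r$. Hence only $O(\log p)$ fresh variables are present at any time, and the final $F$ has $O(\log p)$ variables. Lemma~\ref{lem:exact} removes its square in polynomially many moves.

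All guards take bounded integer values. Therefore, in Lemma~\ref{lem:moves} we can take $K=O(\max|f|)$ or $K=O(w)$, and the weights have polynomially many bits.
\end{proof}

\section{On the Need for Many Fresh Variables}\label{sec:lower}

A derivation of the exact cost cannot lose anything on the optimal assignments. We construct a formula where this forces a certain matrix of coefficients to stay close in rank to a multiple of its initial value. A local step is too small to pass from one multiple to another. We then extend the argument to derivations that lose a little.

\subsection{What Fresh Variables Can Hide}

Minimizing a quadratic over $s$ of its variables gives a quadratic plus a minimum of $2^s$ affine functions. We first show that such a minimum can only imitate bilinear forms of rank $O(s)$, regardless of the size of its coefficients. The proof uses the standard prices that balance an assignment problem (see~\cite{AHA98}).

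\begin{lemma}\label{lem:prices}
Let $A,B$ be finite nonempty sets, and let $f_j:A\to\mathbb R$ and $g_j:B\to\mathbb R$, for $j=1,\dots,W$. There are an index $i$ and subsets $A'\subseteq A$ and $B'\subseteq B$, with $|A'|\ge|A|/W$ and $|B'|\ge|B|/W$, such that $\min_j(f_j(a)+g_j(b))$ is attained at $i$ for all $(a,b)\in A'\times B'$.
\end{lemma}

\begin{proof}
For $\theta\in\mathbb R^W$, let
\[
\phi(\theta)=\frac1{|A|}\sum_{a\in A}\min_j\bigl(f_j(a)-\theta_j\bigr)+\frac1W\sum_j\theta_j .
\]
This function is piecewise linear with finitely many pieces. It is bounded above, because a minimum is at most an average. So it attains its maximum at some $\theta$. Let $A_i$ be the set of $a$ for which $i$ is a minimizer of $f_j(a)-\theta_j$. Increasing $\theta_i$ by a small $\delta$ changes $\phi$ by $\delta\,(1/W-|A_i|/|A|)$. Hence $|A_i|\ge|A|/W$ for \emph{every} $i$.

Some $i$ is a minimizer of $g_j(b)+\theta_j$ on a set $B'$ of size at least $|B|/W$. On $A_i\times B'$, this index minimizes both expressions, and so also their sum.
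\end{proof}

Call a function of $(a,b)$ \emph{separable} if it has the form $f(a)+g(b)$.

\begin{lemma}\label{lem:rank}
Suppose that $a^TDb=c(a,b)-c'(a,b)$ for all $a\in\{0,1\}^p$ and $b\in\{0,1\}^q$, where $c$ and $c'$ are minima of $2^s$ separable functions each. Then $\rank D\le4s$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prices} to $c$, and then to $c'$ inside the resulting rectangle. We get sets $A$ and $B$, of sizes at least $2^{p-2s}$ and $2^{q-2s}$, such that $a^TDb$ is separable on $A\times B$. Thus $(a-a')^TD(b-b')=0$ for all $a,a'\in A$ and $b,b'\in B$. An affine subspace of dimension $d$ contains at most $2^d$ Boolean points. So the bilinear form vanishes on a product of two subspaces, each of codimension at most $2s$.
\end{proof}

We also need a known fact of linear algebra (see~\cite{Kar22}), which we prove for completeness.

\begin{lemma}\label{lem:diagonal}
Let $D$ be a square matrix such that $\rank D_{A,B}\le r$ for all disjoint sets of indices $A,B$. Then $D$ is a diagonal matrix plus a matrix of rank at most $3r$.
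\end{lemma}

\begin{proof}
Choose disjoint $A,B$ such that $D_{A,B}$ is invertible and as large as possible, so that $|A|=|B|\le r$. The matrix $D'=D-D_{*,B}\,D_{A,B}^{-1}\,D_{A,*}$ vanishes on the rows in $A$ and on the columns in $B$. For distinct $i,j\notin A\cup B$, we have $D'_{ij}=0$, since otherwise $D_{A\cup\{i\},B\cup\{j\}}$ would be invertible. Hence $D'$ is diagonal apart from the rows in $B$ and the columns in $A$.
\end{proof}

\subsection{A Rigid Formula}

For every large even $m$, there is a $7$-regular bipartite multigraph on $m$ vertices with second eigenvalue at most $2\sqrt6$~\cite{MSS18}. Its edge expansion is at least $(7-2\sqrt6)/2>1$~\cite{HLW06}. That is, at least $|A|$ edges leave every set $A$ of at most $m/2$ vertices. Split the edges into perfect matchings $E_1,\dots,E_7$. Let $\chi_i=1$ for the vertices $i$ on one side, and $\chi_i=-1$ on the other.

We use two variables $u_i,v_i$ for each vertex $i$, and three \emph{selectors} for each \emph{colour} $j=0,\dots,7$. For each vertex $i$ and selector $\omega$, we also use variables $u_{i,\omega}$ and $v_{i,\omega}$. Let $\Pi$ be the sum of the following nonnegative, integer-valued quadratics:
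\begin{enumerate}
\item $\AND(u_{i,\omega},u_i,\omega)$ and $\AND(v_{i,\omega},v_i,\omega)$, for all $i$ and $\omega$.
\item $u_{i,\omega}\,v_{i,\omega}$, for all $i$ and all $\omega$ of colour $0$.
\item $(u_{i,\omega}-u_{i',\omega})^2$ and $(v_{i,\omega}-v_{i',\omega})^2$, for all $\omega$ of colour $j\ge1$ and all $\{i,i'\}\in E_j$.
\item The translation of the clause formed by the $24$ selectors, minus its shift.
\end{enumerate}
Let $Z$ be the set of zeros of $\Pi$, and define
\[
H=\sum_i\chi_i\,u_iv_i+m\,\Pi .
\]
This formula has at most $50m+46$ variables.

On $Z$, some selector is true. If it has colour $0$, all products $u_iv_i$ vanish. If it has colour $j\ge1$, the terms $\chi_iu_iv_i$ cancel along $E_j$. Thus $H=0$ on $Z$. Outside $Z$, we have $H\ge m/2$. Hence $\cost(H)=0$.

From now on, the original variables are those listed above. For a real quadratic $Q$, let $\gamma(Q)\in\mathbb R^Z$ be the restriction of $Q^*$ to $Z$. Let $M(Q)$ be the $m\times m$ matrix of the coefficients of the monomials $u_iv_{i'}$ in $Q$. In particular, $\gamma(H)=0$ and $M(H)=J$, where $J=\diag(\chi)$.

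\begin{lemma}\label{lem:rigid}
Let $Q$ and $Q'$ be real quadratics with at most $s$ fresh variables each. If $\gamma(Q)=\gamma(Q')$, then there is a number $\lambda$ such that
\[
\rank\bigl(M(Q)-M(Q')-\lambda J\bigr)\le1652\,s .
\]
\end{lemma}

\begin{proof}
Let $D=M(Q)-M(Q')$, and let $q$ consist of the monomials of $Q-Q'$ that contain no fresh variable. On $Z$, the quadratic $q$ is a difference of two minima of $2^s$ affine functions.

We use the following pairs $(U,V)$ of $0/1$ matrices with $m$ rows. For a colour $j\ge1$, both are the vertex-edge incidence matrix of $E_j$. For colour $j=0$, we take any two disjoint sets of vertices, and $U$ and $V$ are the corresponding columns of the identity matrix. We claim that, in all cases,
\begin{equation}\label{eq:test}
\rank(U^TDV)\le28s .
\end{equation}

For $w\in\{0,1\}^3$ and Boolean vectors $a,b$, consider the following assignment. Set $u=Ua$ and $v=Vb$. Give the values $w$ to the selectors of colour $j$, and $0$ to the others. Set $u_{i,\omega}=u_i\omega$ and $v_{i,\omega}=v_i\omega$. Set the inner variables of the clause optimally, as a function of $w$ alone. Every variable is then a constant, a coordinate of $a$, or a coordinate of $b$. So $q$ takes the value $a^TD_wb$ plus a separable function, for some matrix $D_w$. When $w\ne0$, all these assignments lie in $Z$, and Lemma~\ref{lem:rank} gives $\rank D_w\le4s$.

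The monomials that contribute to $D_w$ have one factor $u_i$ or $u_{i,\omega}$, and one factor $v_{i'}$ or $v_{i',\omega'}$. Each factor depends on at most one bit of $w$. Hence $D_w$ has degree at most two in $w$, and
\[
\sum_{w\in\{0,1\}^3}(-1)^{w_1+w_2+w_3}D_w=0 .
\]
Since $D_0=U^TDV$, this matrix is a signed sum of seven matrices of rank at most $4s$. This proves~(\ref{eq:test}).

Let $r=28s$. By~(\ref{eq:test}) for colour $0$ and Lemma~\ref{lem:diagonal}, $D$ differs from some diagonal matrix $\diag(\chi_i\lambda_i)$ by a matrix of rank at most $3r$. By~(\ref{eq:test}) for a colour $j\ge1$, the matrix $U^T\diag(\chi_i\lambda_i)\,U$ has rank at most $4r$. It is diagonal, with entries $\pm(\lambda_i-\lambda_{i'})$ for $\{i,i'\}\in E_j$. Over the seven colours, at most $28r$ edges have $\lambda_i\ne\lambda_{i'}$.

Group the vertices by the value of $\lambda_i$, and let $\lambda$ be the value of a largest group. Every other group has at most $m/2$ vertices. By expansion, these groups have at most $2\cdot28r$ vertices in total. Hence $\rank(D-\lambda J)\le3r+56r=1652s$.
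\end{proof}

\subsection{The Lower Bound}

Let $s=k=\lfloor m/5000\rfloor$ and $R=1652s$, so that $3R+k<m$. Call a matrix $D$ \emph{tame} if $\rank(D-\lambda J)\le R$ for some $\lambda$. This number is unique, and we denote it by $\lambda(D)$.

Suppose that a signed sum of at most three tame matrices $D_i$ equals $E$ plus a matrix of rank at most $k$. Then $(\sum\pm\lambda(D_i))J-E$ has rank less than $m$. Applying it to a unit vector in its kernel, we get
\begin{equation}\label{eq:tame}
\Bigl|\sum\pm\lambda(D_i)\Bigr|\le\|E\|,
\end{equation}
where $\|E\|$ is the operator norm.

This already rules out a $k$-local derivation of the exact cost $0$ from $H$ with $s$ fresh variables. All its formulas would have $\gamma(P_t)=0$, so all matrices $M(P_t)$ would be tame by Lemma~\ref{lem:rigid}. By~(\ref{eq:tame}) with $E=0$, the number $\lambda(M(P_t))$ would never change. However, it starts at $1$ and ends at $0$. To handle smaller bounds, we need a version of this invariant whose errors do not grow with the number of steps.

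\begin{lemma}\label{lem:potential}
There are a number $C$, depending only on $m$, and a real function $\Lambda$ on the quadratics with at most $s$ fresh variables, such that $\Lambda(H)-\Lambda(0)=1$ and
\[
|\Lambda(Q)-\Lambda(Q')|\le C\,\|\gamma(Q)-\gamma(Q')\|_1
\]
whenever $\rank(M(Q)-M(Q'))\le k$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $m$. Fix names for $s$ fresh variables, and choose an assignment to them for each point of $Z$. The quadratics $Q$ for which these assignments are minimizers form a polyhedral cone, on which $\gamma$ and $M$ are linear. There are finitely many choices. By Carath\'eodory's theorem, the image of each such cone under $\gamma$ is a finite union of cones spanned by linearly independent images of its generators. On each of these, $\gamma$ has a linear right inverse.

We thus obtain polyhedral cones $B_1,\dots,B_p$ that cover all vectors $\gamma(Q)$, and linear maps $S_1,\dots,S_p$, with the following property. For every $g\in B_j$, some quadratic $Q$ with at most $s$ fresh variables has $\gamma(Q)=g$ and $M(Q)=S_j(g)$.

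By Lemma~\ref{lem:rigid}, the function $\lambda_{ij}(g)=\lambda(S_i(g)-S_j(g))$ is defined on $B_i\cap B_j$. By~(\ref{eq:tame}), it is Lipschitz, and $\lambda_{ij}+\lambda_{jl}=\lambda_{il}$ on $B_i\cap B_j\cap B_l$.

We use two classical facts. First, a real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space~\cite{McS34}. Second, the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities~\cite{Hof52}. Hence, for polyhedral cones $B,B'$ and points $g\in B$ and $g'\in B'$, some $g''\in B\cap B'$ is within $O(\|g-g'\|_1)$ of both. In particular, a function that is Lipschitz on each of finitely many polyhedral cones is Lipschitz on their union.

We now construct Lipschitz functions $f_j$ on $B_j$ with $f_i-f_j=\lambda_{ij}$ on $B_i\cap B_j$. Let $f_1=0$. For $j>1$, set $f_j=f_i+\lambda_{ji}$ on $B_i\cap B_j$, for each $i<j$. These definitions agree where they overlap, by the identity for the $\lambda_{ij}$. They give a Lipschitz function on the union, which we extend to $B_j$.

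For $Q$ with $g=\gamma(Q)\in B_j$, the matrix $M(Q)-S_j(g)$ is tame by Lemma~\ref{lem:rigid}. Define
\[
\Lambda(Q)=\lambda\bigl(M(Q)-S_j(g)\bigr)+f_j(g).
\]
By~(\ref{eq:tame}), this does not depend on $j$. Since $\gamma(H)=\gamma(0)=0$, we have $\Lambda(H)-\Lambda(0)=\lambda(J)=1$.

Finally, let $g=\gamma(Q)\in B_i$ and $g'=\gamma(Q')\in B_j$, and choose $g''\in B_i\cap B_j$ as above. The signed sum of tame matrices
\[
\bigl(M(Q)-S_i(g)\bigr)+\bigl(S_i(g'')-S_j(g'')\bigr)-\bigl(M(Q')-S_j(g')\bigr)
\]
equals $M(Q)-M(Q')$ plus a matrix of norm $O(\|g-g'\|_1)$. By~(\ref{eq:tame}),
\[
\bigl|\Lambda(Q)-f_i(g)+f_i(g'')-f_j(g'')-\Lambda(Q')+f_j(g')\bigr|=O(\|g-g'\|_1).
\]
The statement follows, because $f_i$ and $f_j$ are Lipschitz.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. There are a formula $P$, with at most $n$ variables and positive integer weights polynomial in $n$, and a number $\varepsilon>0$, depending on $n$, such that no $cn$-local derivation from $P$ using $cn$ fresh variables derives a bound above $\cost(P)-\varepsilon$.
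\end{theorem}

\begin{proof}
Let $m$ be the largest even number with $50m+46\le n$, and choose $c$ so that $cn\le s=k$ for all large $n$. Let $H=P_0,\dots,P_T=\mu$ be a $k$-local derivation using $s$ fresh variables. Then $\mu\le0$. Append $P_{T+1}=0$.

Consecutive matrices $M(P_t)$ differ in at most $k$ rows, so Lemma~\ref{lem:potential} applies to every step. Each coordinate of $\gamma(P_t)$ decreases monotonically from $0$ to $\mu$, and then returns to $0$. Therefore,
\[
1=\Lambda(H)-\Lambda(0)\le C\sum_{t=0}^{T}\|\gamma(P_t)-\gamma(P_{t+1})\|_1=2C\,|Z|\,|\mu| .
\]
Let $P$ be the formula $2H$ without its empty clause. Its weights are positive integers, polynomial in $m$. Since derivations can be scaled and shifted, the theorem holds with $\varepsilon=1/(C|Z|)$.
\end{proof}

\begin{remark}
Multiplying $P$ by an integer larger than $1/\varepsilon$ gives a formula with integer weights on which all these derivations miss the cost by more than one. So the lower bound survives rounding, although we give no estimate for the weights that this requires.
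\end{remark}

\section{Conclusions}

We have determined, up to constant factors, how many simultaneous fresh variables local rules for Max2XOR need. Three suffice to refute the translation of any unsatisfiable CNF. In the worst case, $\Theta(n)$ are necessary and sufficient to derive the cost, or to get arbitrarily close to it. For the latter task, all but three of them can take the place of original variables.

Several questions remain. We do not know whether two fresh variables suffice for refutations, or whether the very large weights in Theorems~\ref{thm:refute} and~\ref{thm:inplace} are necessary. Theorem~\ref{thm:lower} counts fresh variables, so it leaves open whether the exact cost can be derived, without rounding, with $n+O(1)$ variables in total. Finally, our gap $\varepsilon$ is not explicit, and it would be interesting to make it a constant fraction of the total weight.

\end{document}
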